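\documentclass[11pt]{article}
\usepackage[margin=2.1cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\U}{\mathbb U}
\newcommand{\im}{\mathrm i}
\newcommand{\bs}{\boldsymbol}
\newcommand{\wh}{\widehat}
\newcommand{\scp}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Var}{Var}

\title{Stacking the waves: binary kernel features attain the asymptotic\\ minimax error of real ones in every fixed dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Schellekens and Jacques showed that the inner product of $m$ square-wave features of one signal with $m$ cosine features of another estimates a shift-invariant kernel without bias. For the Gaussian kernel its worst-case mean squared error is $\pi^2/(8m)$, against $1/m$ without quantization. We show that this loss can be removed, even when both signals are quantized. For every real shift-invariant kernel on $\R^d$ with a spectral probability density, we construct two random maps into $\{\pm1\}^m$ such that an affine function of their Hamming distance estimates the kernel with worst-case mean squared error $(1+o(1))/m$ as $m\to\infty$. No inner product of $m$ real features does asymptotically better on all of $\R^d$.

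The construction moves almost all of the quantization noise into a fixed subspace of dimension $o(m)$, so it shapes noise with vanishing oversampling. For the Gaussian kernel it still works when $d=m^{o(1)}$. We also prove that no construction can work unless $d=o(m)$. For large $m$ and $d\geq m$, the optimal constant with one binary side lies strictly between $1$ and $\pi^2/8$. The results are asymptotic, and the lengths $m$ that they require are far too large for practice.
\end{abstract}

\section{Introduction}

A kernel machine that receives its queries over a slow link, or that stores many support vectors, benefits from a short binary description of each signal. Such a description is most useful when the kernel can be read from it by an inner product, $\kappa(x-y)\approx\scp{\varphi(x)}{\psi(y)}$. A weighted sum of kernel values then collapses to one linear function of the bits.

Schellekens and Jacques~\cite{SJ} obtain this by quantizing random Fourier features (RFF)~\cite{RR} on one side only. With independent frequencies $\omega_j$ drawn from the spectrum of $\kappa$ and uniform dithers $\xi_j$, their estimator is
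\begin{equation}\label{eq:SJ}
\frac{\pi}{2m}\sum_{j=1}^m \sign\big(\cos(\omega_j^\top x+\xi_j)\big)\cos(\omega_j^\top y+\xi_j).
\end{equation}
It is unbiased, and its variance is $(\pi^2/8-\kappa(x-y)^2)/m$. Two costs remain. The first is that more features are needed than without quantization, about a third more in the experiments of~\cite{SJ}. The second is that one side must stay real, since taking both signs distorts the kernel. We ask whether either cost is forced by the use of bits.

\paragraph{The price of one-bit quantization:}
We measure a pair of feature maps by its \emph{risk}, the largest mean squared error over all $x,y\in\R^d$. The maps are arbitrary, and their coordinates may be dependent. We consider real kernels with a spectral probability density, such as the Gaussian, Laplace and Mat\'ern kernels. For these, a classical rank argument shows that $m$ real features have risk at least $(1-o(1))/m$. We prove the following.
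\begin{enumerate}
\item[(i)] For each fixed kernel of this class, the risk $(1+o(1))/m$ is attained as $m\to\infty$ with $m$ bits on \emph{both} sides, compared through their Hamming distance. The bias is exponentially small in $m$, and it is zero if one side may stay real (Prop.~\ref{prop:semi}, Prop.~\ref{prop:bin} and Cor.~\ref{cor:minimax}).
\item[(ii)] For the Gaussian kernel, (i) holds in growing dimension as long as $d=m^{o(1)}$.
\item[(iii)] For the Gaussian kernel, the risk $(1+o(1))/m$ requires $d=o(m)$, even if only one side is binary (Prop.~\ref{prop:lower}). Still, for large $m$, the constant $\pi^2/8$ of~\eqref{eq:SJ} can be lowered by a fixed amount in all dimensions (Prop.~\ref{prop:alld}).
\end{enumerate}

\paragraph{Stacked waves:}
Our frequencies are indexed by a grid $[n]^p$, and each is a sum of $p$ elementary frequencies, one per axis. We round each elementary phase to one of $q$ values, and pass the $p$ rounded phases through a random binary table. If $p\ll q^2$, the rounding barely affects the total phase. If $p\gg q$, almost every harmonic of the noise in the table is constant along some axis. The arrays that are constant along some axis span at most a fraction $p/n$ of the dimensions, and the decoder discards them. This settles pairs of distant signals. For close pairs the features are strongly correlated and the error is too large. But the holder of $x$ can predict this error as a function of $y$, and cancels it with a few more bits.

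\subsection{Related work}

\paragraph{Quantizing each feature separately:}
Symmetric one-bit periodic features approximate a distorted kernel~\cite{RL,BRM}. Stochastic rounding~\cite{ZMDR} removes the distortion and, with one bit, has variance $(4-\kappa^2)/m$~\cite{LL}. The Lloyd--Max quantizers of~\cite{LL} reduce the variance but are biased. Krivine's planar rounding~\cite{Kri} gives random signs $f,g$ on the unit circle with $\E f(s)g(t)=\scp st/\sqrt2$, and can be applied to each complex RFF. For the Gaussian kernel, the resulting values are as follows; see~\cite{SS} for the variance of RFF.
\begin{center}
\begin{tabular}{|l|c|c|}
\hline
Features & Binary sides & $m\times{}$risk\\
\hline
RFF~\cite{RR} & 0 & $1$\\
Square wave and cosine~\cite{SJ} & 1 & $\pi^2/8$\\
Stochastic rounding~\cite{ZMDR,LL} & 2 & $4$\\
RFF with the rounding of~\cite{Kri} & 2 & $2$\\
This work, for $d=m^{o(1)}$ & 2 & $1+o(1)$\\
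\hline
\end{tabular}
\end{center}

\paragraph{Noise shaping:}
The idea of sending quantization noise into the null space of the decoder comes from Sigma-Delta modulation. Zhang, Kannan, Cloninger and Saab~\cite{ZKCS} apply it to RFF, and theirs is the closest earlier method. It condenses $m$ one-bit features into $m/\lambda$ multi-bit ones, for an oversampling ratio $\lambda\geq2$. By Prop.~\ref{prop:rank}, its risk is then at least about $\lambda/m$. In our construction the oversampling ratio tends to one.

\paragraph{Asymmetric codes:}
Neyshabur \emph{et al.}~\cite{Ney} showed that the Hamming distance between two different encodings can represent a similarity matrix with far fewer bits than a single encoding. Their codes are fitted to the data and reproduce signs. Ours are independent of the data and estimate real values.

\paragraph{Lower bounds:}
Rank bounds for perturbed identity matrices~\cite{Alon} limit the number of real features; see~\cite{MSW} for a recent use with the Gaussian kernel. They do not distinguish bits from reals. Our high-dimensional bound does so by combining the near-equality case of the rank bound with standard Gaussian information inequalities, summed over many scales.

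\subsection{Paper organization}

Sec.~\ref{sec:prelim} defines the model and gives two rounding tools. Sec.~\ref{sec:block} introduces stacked features and computes their expected kernel. Sec.~\ref{sec:error} controls their error with one binary side, and Sec.~\ref{sec:bin} quantizes the other side. Sec.~\ref{sec:high} treats high dimensions, and Sec.~\ref{sec:concl} lists what remains open.

\subsection{Notations}

We write $[n]=\{1,\dots,n\}$, $\bs1$ for a vector of ones, and $\U_q$ for the $q$-th roots of unity. The Euclidean, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. For a random variable, $\|X\|_{L^2}^2=\E|X|^2$. If $f(u)=\int e^{\im\omega^\top u}\hat f(\omega)\,\mathrm d\omega$, its \emph{Fourier norm} is $\|f\|_A=\int|\hat f|$, so that $|f|\leq\|f\|_A$. Logarithms are natural. The letters $C$ and $c$, with or without indices, denote positive universal constants.

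\section{Preliminaries}\label{sec:prelim}

\subsection{Kernels and feature schemes}

A kernel is \emph{admissible} if $\kappa(u)=\int e^{\im\omega^\top u}\Lambda(\omega)\,\mathrm d\omega$ for a symmetric probability density $\Lambda$ on $\R^d$. It is then real, equals $1$ at the origin, and vanishes at infinity. No moment of $\Lambda$ is assumed. The \emph{Gaussian kernel} is $e^{-\|u\|^2/2}$; other bandwidths follow by scaling.

\begin{definition}[Schemes and risk]
A \emph{scheme} of length $m$ is a jointly measurable random pair of maps $\varphi,\psi:\R^d\to\R^m$, with estimator $\wh\kappa(x,y)=\scp{\varphi(x)}{\psi(y)}$. It is \emph{semi-binary} if $\varphi$ takes values in $\{\pm1\}^m$. In a \emph{binary scheme}, both maps take values in $\{\pm1\}^m$, and $\wh\kappa(x,y)=\alpha\scp{\varphi(x)}{\psi(y)}+\alpha_0$ for deterministic $\alpha,\alpha_0$. In all cases the \emph{risk} is
\[
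R=\sup_{x,y\in\R^d}\E\,|\wh\kappa(x,y)-\kappa(x-y)|^2 .
\]
Its infima over the three classes are $R_{\rm real}(m)$, $R_{\rm semi}(m)$ and $R_{\rm bin}(m)$.
\end{definition}

The estimator of a binary scheme is an affine function of the Hamming distance. After appending a constant coordinate, it is also the estimator of a semi-binary scheme of length $m+1$. Our benchmark is the usual trace inequality (see~\cite{Alon}).

\begin{proposition}[Rank bound]\label{prop:rank}
For every admissible kernel, $R_{\rm real}(m)\geq(1+\sqrt m)^{-2}$.
\end{proposition}
\begin{proof}
Assume $R<1$. For points $x_1,\dots,x_n$, the matrix $X=(\wh\kappa(x_i,x_j))_{ij}$ has rank at most $m$, so $(\E\tr X)^2\leq m\,\E\|X\|_F^2$. Moving the points apart gives $n^2(1-\sqrt R)^2\leq m(n^2R+4n)$. Now let $n\to\infty$.
\end{proof}

\subsection{Rounding phases and small kernels}

The first tool rounds a phase to $\U_q$ with a known mean. It samples the classical Fej\'er--Korovkin kernel.

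\begin{lemma}[Phase rounding]\label{lem:phase}
Let $q\geq3$ and $\gamma=\cos(\pi/q)$. There are nonnegative trigonometric polynomials $(F_w)_{w\in\U_q}$, each of degree less than $q$ and of mean $1/q$, such that $\sum_wF_w(\theta)=1$ and $\sum_w wF_w(\theta)=\gamma e^{\im\theta}$.
\end{lemma}
\begin{proof}
Put $s_j=\sqrt{2/q}\,\sin(\pi j/q)$ and $F_w(\theta)=\frac1q\big|\sum_{j=1}^{q-1}s_jw^{-j}e^{\im j\theta}\big|^2$. We have $\sum_{j=1}^{q-1}s_j^2=1$, which gives the mean. By orthogonality of characters, the two sums equal $\sum_js_j^2$ and $e^{\im\theta}\sum_js_js_{j-1}$. Finally, $\sum_js_js_{j-1}=\gamma$, because $s_{j-1}+s_{j+1}=2\gamma s_j$ and $s_0=s_q=0$.
\end{proof}

The second tool is stochastic rounding of importance-sampled RFF. It adds a small kernel to an estimator, with coefficients $t$ that only the holder of $x$ needs to know.

\begin{lemma}[Side channel]\label{lem:side}
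Let $f_0,\dots,f_J$ be real functions with $\sum_j\|f_j\|_A\leq\epsilon$. Let $\alpha>0$ and $m'=\lceil2\epsilon/\alpha\rceil$. There are random vectors $\varphi'(x,t),\psi'(y)\in\{\pm1\}^{m'}$, whose $m'$ coordinate pairs are independent, such that
\[
\E\,\alpha\scp{\varphi'(x,t)}{\psi'(y)}=\sum_jt_jf_j(y-x),\qquad\forall x,y\in\R^d,\ t\in[-1,1]^{J+1}.
\]
\end{lemma}
\begin{proof}
For each coordinate, draw $(j,\omega)$ from the sub-probability density $2|\hat f_j(\omega)|/(\alpha m')$, and draw a uniform dither $\xi$. By thresholding two independent uniform variables, produce signs with conditional means $t_j\cos(\omega^\top x+\xi)$ and $\cos(\omega^\top y+\xi+\arg\hat f_j(\omega))$. With the leftover probability, use two independent fair signs. Averaging over $\xi$, and then over $(j,\omega)$, shows that the product of the signs has mean $(\alpha m')^{-1}\sum_jt_jf_j(y-x)$.
\end{proof}

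\section{Stacked periodic features and their expected kernel}\label{sec:block}

Fix integers $q\geq3$ and $p,n\geq2$, a number $\tau\in(0,\frac12]$, and admissible kernels $\kappa_1,\dots,\kappa_p$ with densities $\Lambda_1,\dots,\Lambda_p$. Set $\kappa_*=\prod_l\kappa_l$ and $N=2n^p$.

\begin{definition}[Block of stacked features]\label{def:block}
All draws below are independent.
\begin{enumerate}
\item For $l\in[p]$ and $i\in[n]$, draw $\omega_{l,i}\sim\Lambda_l$ and a uniform $\xi_{l,i}\in[0,2\pi)$. The \emph{phases} are $\theta_{l,i}(x)=\omega_{l,i}^\top x+\xi_{l,i}$ modulo $2\pi$.
\item For each $(l,i)$, draw a uniform rounding variable in $[0,1]$. Use it, by inverting the distribution function, to produce a \emph{label} $w_{l,i}(x)\in\U_q$ with probabilities $F_w(\theta_{l,i}(x))$.
\item Draw two \emph{tables} $T_0,T_1:\U_q^p\to\{0,1\}$ with independent entries of means
\[
\textstyle\beta_0(\bs w)=\tau\big(1+\Re\prod_lw_l\big),\qquad\beta_1(\bs w)=\tau\big(1+\Im\prod_lw_l\big).
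\]
\end{enumerate}
For $\bs i\in[n]^p$, let $\bs w_{\bs i}(x)=(w_{1,i_1}(x),\dots,w_{p,i_p}(x))$. The vector $a(x)\in\{0,1\}^N$ has entries $a_{s,\bs i}(x)=T_s(\bs w_{\bs i}(x))$. The vector $b(y)$ is defined in the same way, with the same frequencies and dithers, but with independent rounding variables and tables.
\end{definition}

The same table serves all $n^p$ grid points, and this is what shapes the noise. Let $P_0=(I_n-\frac1n\bs1\bs1^\top)^{\otimes p}$ be the orthogonal projection that centers an array along each axis, and let $P=P_0\oplus P_0$. The estimator of one block is
\[
Z(x,y)=\frac{\scp{Pa(x)}{b(y)}}{\mu},\qquad\mu=\tau^2\gamma^{2p}(n-1)^p .
\]
Since $\|a\|^2,\|b\|^2\leq N$, we always have $|Z|\leq N/\mu$. As in~\cite{SJ}, the dither removes the cross terms in expectation.

\begin{proposition}[Expected kernel]\label{prop:mean}
For all $x,y\in\R^d$, $\E Z(x,y)=\kappa_*(x-y)$.
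\end{proposition}
\begin{proof}
Let $\Theta_{\bs i}=\sum_l\theta_{l,i_l}$. Given the frequencies and dithers, $a(x)$ and $b(y)$ are independent. By Lemma~\ref{lem:phase}, their entries have conditional means $\tau(1+\gamma^p\cos\Theta_{\bs i})$ and $\tau(1+\gamma^p\sin\Theta_{\bs i})$. As $P\bs1=0$,
\[
\E\scp{Pa(x)}{b(y)}=\tau^2\gamma^{2p}\sum_{\bs i,\bs j}(P_0)_{\bs i\bs j}\,\E\cos\big(\Theta_{\bs i}(x)-\Theta_{\bs j}(y)\big).
\]
If $\bs i\neq\bs j$, some dither occurs exactly once in the argument, and the expectation vanishes. If $\bs i=\bs j$, it equals $\kappa_*(x-y)$. Finally, $\tr P_0=(n-1)^p$.
\end{proof}

\begin{proposition}[Second moment for distant signals]\label{prop:far}
Let
\begin{equation}\label{eq:V}
V=\Big(\frac n{n-1}\Big)^p\,\gamma^{-4p}\,\Big(1+\frac2\tau e^{-p/q}\Big)^2 .
\end{equation}
For each $V'>V$ there is $r_0$ such that $N\,\E Z(x,y)^2\leq V'$ whenever $\|x-y\|\geq r_0$. If $\kappa_l(u)=e^{-\|u\|^2/(2p)}$ for all $l$, then $r_0$ does not depend on $d$.
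\end{proposition}
\begin{proof}
The variable $Z$ is a bounded function of the tables and of $pn$ independent pairs of labels, one label from each side. The pair of index $(l,i)$ equals $(w,w')$ with probability
\[
\E\,F_w(\theta_{l,i}(x))F_{w'}(\theta_{l,i}(y))=q^{-2}+\sum_{0<|j|<q}\hat F_w(j)\hat F_{w'}(-j)\,\kappa_l\big(j(x-y)\big),
\]
where $\hat F_w(j)$ are the Fourier coefficients. This is the calculation of~\cite[Prop.~3]{SJ}. The probability tends to $q^{-2}$ as $\|x-y\|\to\infty$, uniformly in $d$ in the Gaussian case. It therefore suffices to prove $N\,\E Z^2\leq V$ when all labels are independent and uniform.

In that case $a$ and $b$ are independent with the same law, so $\E\scp{Pa}b^2=\tr\big((P\Gamma P)^2\big)$ with $\Gamma=\E\,aa^\top$. Averaging over the tables first gives
\[
\Gamma_{(s,\bs i),(s',\bs j)}=\E\,\beta_s(\bs w_{\bs i})\beta_{s'}(\bs w_{\bs j})+\delta_{ss'}\,\E\big[1_{\{\bs w_{\bs i}=\bs w_{\bs j}\}}\,\beta_s(\bs w_{\bs i})(1-\beta_s(\bs w_{\bs i}))\big].
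\]
The products $\prod_lw_{l,i_l}$ are pairwise independent and uniform on $\U_q$. Hence the first term is $\tau^2+\frac{\tau^2}2\delta_{ss'}\delta_{\bs i\bs j}$. Given $\bs w_{\bs i}$, the event $\bs w_{\bs j}=\bs w_{\bs i}$ has probability $q^{-|\{l\,:\,i_l\neq j_l\}|}$. Hence the second term is $\delta_{ss'}(\tau-\frac32\tau^2)$ times the $(\bs i,\bs j)$ entry of
\[
\big((1-\tfrac1q)I_n+\tfrac1q\bs1\bs1^\top\big)^{\otimes p}.
\]
Multiplying this matrix by $P_0$ gives $(1-\frac1q)^pP_0$. Therefore
\[
P\Gamma P=\Big(\frac{\tau^2}2+\big(\tau-\tfrac32\tau^2\big)\big(1-\tfrac1q\big)^p\Big)P ,
\]
and $\E\scp{Pa}b^2\leq2(n-1)^p\,\frac{\tau^4}4\,(1+\frac2\tau e^{-p/q})^2$. Multiplying by $N/\mu^2$ gives $V$.
\end{proof}

The three factors of~\eqref{eq:V} account for the discarded dimensions, the phase rounding, and the noise that survives in the tables. We next bring all three close to one.

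\section{Approximation error analysis}\label{sec:error}

In this section and the next, fix an admissible kernel $\kappa$ and $\eta\in(0,\frac1{10}]$. Take $\tau=\eta$ and $p=\lceil q\log q\rceil$. As $q\to\infty$, we have $\gamma^{4p}\to1$ and $e^{-p/q}\to0$. We can thus choose $q$, and then $n$, depending only on $\eta$, so that
\begin{equation}\label{eq:par}
V<1+\eta\quad\text{and}\quad p/n\leq\eta^{10}.\qquad\text{It follows that}\quad2\eta^{-2}\leq N/\mu\leq4\eta^{-2}.
\end{equation}
For the Gaussian kernel we take $\kappa_l=\kappa^{1/p}$, so that $\kappa_*=\kappa$. Otherwise we take $\kappa_1=\kappa$ and $\kappa_l(u)=e^{-\sigma^2\|u\|^2/2}$ for $l\geq2$. Then $\|\kappa-\kappa_*\|_A$ is the $L^1$ distance between $\Lambda$ and a mollification of $\Lambda$, which tends to zero with $\sigma$. In both cases we can ensure
\begin{equation}\label{eq:res}
\|\kappa-\kappa_*\|_A\leq\eta^3 .
\end{equation}
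We call a quantity \emph{moderate} if it is bounded in terms of $\kappa$ and $\eta$ alone and if, for the Gaussian kernel, the bound has the form $Kd^K$ with $K$ depending only on $\eta$.

\subsection{Predicting the error for close signals}

For close signals, the variance of $Z$ can be much larger than $1/N$. The excess is captured by a moderate number of fixed functions of $y-x$, with coefficients that can be computed from $x$. They will serve as control variates.

\begin{lemma}[Predictable part of a block]\label{lem:predict}
There exist a moderate $H\geq1$, real functions $f_1,\dots,f_J$ with $J\leq H$ and $\|f_j\|_A\leq1$, and variables $g_j(x)\in[-H,H]$ determined by $x$ and the draws of Def.~\ref{def:block}, such that
\[
\E\Big|Z(x,x+u)-\sum_{j=1}^Jg_j(x)f_j(u)\Big|^2\leq\frac{1+\eta}N,\qquad\forall x,u\in\R^d .
\]
\end{lemma}
\begin{proof}
Choose $V'\in(V,1+\eta)$, take $r_0$ from Prop.~\ref{prop:far}, and choose $\delta>0$ with $\sqrt{V'/N}+4\delta\leq\sqrt{(1+\eta)/N}$. Below, $D$ and $K$ do not depend on $x$ or $u$. For the Gaussian kernel they depend only on $\eta$.

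\emph{Step 1: a trigonometric approximation.} Let $\Omega\in\R^{d\times pn}$ collect the frequencies. Let $\vartheta$ collect the phases at $x$, together with the rounding variables and tables of both sides. Because of the dithers, $\vartheta$ is independent of $\Omega$, and its law depends on neither $x$ nor $d$. We can write $Z(x,x+u)=\Phi(\vartheta,\Omega^\top u)$, where $|\Phi|\leq4\eta^{-2}$ and $\Phi(\vartheta,t)$ is $2\pi$-periodic in each coordinate of $t\in\R^{pn}$.

The $F_w$ are continuous, so a small change of $t$ changes a label only with small probability. Thus $t\mapsto\Phi(\vartheta,t)$ is continuous in $L^2$. By Fej\'er's theorem for Hilbert-valued functions, some Fej\'er mean $\Phi_1(\vartheta,t)=\sum_{\nu\in\mathcal N}\phi_\nu(\vartheta)e^{\im\nu^\top t}$ satisfies $\|\Phi(\vartheta,t)-\Phi_1(\vartheta,t)\|_{L^2}\leq\delta$ for all $t$. The finite set $\mathcal N$ depends only on $\eta$, and $|\Phi_1|,|\phi_\nu|\leq4\eta^{-2}$.

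\emph{Step 2: a polynomial approximation.} Let $\mathcal E$ be the event that all entries of $\Omega$ lie in $[-\omega_{\max},\omega_{\max}]$. Choose $\omega_{\max}\geq1$ so that $4\eta^{-2}\,\Prob(\mathcal E^c)^{1/2}\leq\delta$. In the Gaussian case, Chebyshev's inequality allows $\omega_{\max}=K\sqrt d$. Define
\[
\Pi_x(u)=1_{\mathcal E}\,\Re\sum_{\nu\in\mathcal N}\phi_\nu(\vartheta)\sum_{s<D}\frac{(\im\,\nu^\top\Omega^\top u)^s}{s!}.
\]
The Taylor remainder of $e^{\im t}$ is at most $|t|^D/D!\leq2^{-D}e^{2|t|}$. On $\mathcal E$, the variable $\nu^\top\Omega^\top u$ is bounded by a constant times $\|u\|$. In the Gaussian case we use instead that it is normal with variance $\|\nu\|^2\|u\|^2/p$, whatever $d$ is. Either way, we can choose $D$ so that
\begin{equation}\label{eq:poly}
\|Z(x,x+u)-\Pi_x(u)\|_{L^2}\leq3\delta\ \text{ if }\|u\|\leq r_0+1,\qquad\|\Pi_x(u)\|_{L^2}\leq K(1+\|u\|)^D\ \text{ for all }u .
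\end{equation}
The polynomial $\Pi_x$ has at most $(d+1)^D$ monomials, with coefficients bounded by $K\omega_{\max}^D$.

\emph{Step 3: a cutoff.} Let $\chi_0(u)\in[0,1]$ be a continuous function of $\|u\|$ that equals $1$ for $\|u\|\leq r_0$ and $0$ for $\|u\|\geq r_0+1$. Then $\chi_0(u)e^{\|u\|^2}$ is a continuous function of $e^{-\|u\|^2}$ on $[0,1]$. By Weierstrass' theorem, for any $\delta'>0$ there is a finite linear combination $\chi$ of the functions $e^{-j\|u\|^2}$, $j\geq1$, with $|\chi-\chi_0|\leq\delta'e^{-\|u\|^2}$. By~\eqref{eq:poly}, we can fix $\delta'$, in terms of $K,D,\delta$, so that $\|(\chi-\chi_0)(u)\Pi_x(u)\|_{L^2}\leq\delta$ for all $u$. Now
\[
Z-\chi\Pi_x=(1-\chi_0)Z+\chi_0(Z-\Pi_x)+(\chi_0-\chi)\Pi_x ,
\]
and the three terms have $L^2$ norms at most $\sqrt{V'/N}$, $3\delta$ and $\delta$.

It remains to expand $\chi\Pi_x$ in the functions $\chi(u)\prod_iu_i^{e_i}$ with $\sum_ie_i<D$. The Fourier norm of $\prod_ie^{-ju_i^2}u_i^{e_i}$ is the product of the one-dimensional norms. All but at most $D$ of these equal one. So each of our functions has Fourier norm at most $K$. Dividing them by $K$ gives the $f_j$, and multiplying the coefficients of $\Pi_x$ by $K$ gives the $g_j(x)$.
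\end{proof}

\subsection{Approximation error with one binary side}

The next definition lets us treat the variance and the tails together.

\begin{definition}[Accuracy]\label{def:acc}
An estimator of length $m$ is \emph{$(\eta,m_0)$-accurate} if, for all $x,y$, we can write $\wh\kappa(x,y)-\kappa(x-y)=S+\rho$ with the following properties. The term $S$ is a sum of martingale differences that are bounded by $m_0/m$, and whose conditional variances add up to at most $(1+\eta)/m$. The remainder satisfies $\E\rho^2\leq m^{-2}e^{-m/m_0}$.
\end{definition}

Such an estimator has bias at most $e^{-m/(2m_0)}$, and its risk satisfies
\begin{equation}\label{eq:accrisk}
mR\leq\big(\sqrt{1+\eta}+m^{-1/2}\big)^2 .
\end{equation}

\begin{proposition}[Semi-binary stacked features]\label{prop:semi}
For every admissible $\kappa$ and $\eta\in(0,\frac1{10}]$, there is a moderate $m_0$ such that, for all $m\geq m_0$, some unbiased semi-binary scheme of length $m$ is $(\eta,m_0)$-accurate.
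\end{proposition}
\begin{proof}
It suffices to obtain accuracy $C\eta$ and then to rescale $\eta$. Let $C_1$ be a large universal constant, and let $k$ be the largest integer such that $M:=kN$ satisfies $(1+C_1\eta)M\leq m$. For $m$ above a moderate threshold, $M\geq\eta^{-5}$ and $m\leq(1+C\eta)M$.

Draw $k$ independent blocks. From now on $a(x),b(y)\in\{0,1\}^M$ denote the concatenated vectors, and $P$ acts on each block. Put $\alpha=1/(4k\mu)$. By~\eqref{eq:par},
\begin{equation}\label{eq:alpha}
\bar Z:=\frac1k\sum_{i=1}^kZ^{(i)}(x,y)=4\alpha\scp{Pa(x)}{b(y)},\qquad\frac1{2\eta^2M}\leq\alpha\leq\frac1{\eta^2M}.
\end{equation}

\emph{The scheme.} With the notation of Lemma~\ref{lem:predict}, let $\bar g_j=\frac1k\sum_i(g_j^{(i)}(x)-\E g_j(x))$. Let $\tilde g_j$ be $\bar g_j$ clipped to $[-h,h]$, where $h=\eta^3/(2H)$, and let $s_j=\tilde g_j-\E\tilde g_j\in[-2h,2h]$. None of these depends on $y$.

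Apply Lemma~\ref{lem:side}, with fresh randomness, to the functions $\kappa-\kappa_*,2hf_1,\dots,2hf_J$ and the coefficients $t=(1,-s_1/(2h),\dots,-s_J/(2h))$. By~\eqref{eq:res} we may take $\epsilon=2\eta^3$. Then $m'\leq9\eta^5M$ and $\alpha^2m'\leq4\eta^3\alpha+\alpha^2\leq5\eta/M$. Set
\[
\varphi(x)=\big(\bs1-2a(x),\ \varphi'(x,t)\big),\qquad\psi(y)=\big(-2\alpha Pb(y),\ \alpha\psi'(y)\big),
\]
and fill the spare coordinates with ones in $\varphi$ and zeros in $\psi$. As $P\bs1=0$, the estimator is $\wh\kappa=\bar Z+\alpha\scp{\varphi'}{\psi'}$. Write $u=y-x$. Given the blocks, the second term has mean $(\kappa-\kappa_*)(u)-\sum_js_jf_j(u)$. Since $\E s_j=0$, Prop.~\ref{prop:mean} shows that $\wh\kappa$ is unbiased.

\emph{The error.} Let $Y_i=Z^{(i)}(x,y)-\sum_jg_j^{(i)}(x)f_j(u)$. Then $\wh\kappa-\kappa=S+\rho$, where
\[
S=\frac1k\sum_{i=1}^k(Y_i-\E Y_i)+\alpha\big(\scp{\varphi'}{\psi'}-\E[\scp{\varphi'}{\psi'}\mid\text{blocks}]\big),\qquad\rho=\sum_j(\bar g_j-s_j)f_j(u).
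\]
Reveal the blocks one at a time, and then the coordinates of the side channel. This writes $S$ as a sum of martingale differences. Since $|Y_i|\leq4\eta^{-2}+H^2$, each is bounded by a moderate multiple of $1/m$. By Lemma~\ref{lem:predict}, their conditional variances add up to at most
\[
\frac{1+\eta}{kN}+\alpha^2m'\leq\frac{1+6\eta}M\leq\frac{1+C\eta}m .
\]

Let $\mathcal B$ be the event that some $\bar g_j$ is clipped. Hoeffding's inequality gives $\Prob(\mathcal B)\leq2H\exp(-k\eta^6/(8H^4))$. The variable $\bar g_j-s_j$ is the centered version of $\bar g_j-\tilde g_j$, and $|\bar g_j-\tilde g_j|\leq2H1_{\mathcal B}$. So $\E\rho^2\leq4H^4\,\Prob(\mathcal B)\leq H'e^{-m/H'}$ for a moderate $H'\geq2$. This is at most $m^{-2}e^{-m/m_0}$ for all $m\geq m_0$, once $m_0$ exceeds a large fixed power of $H'$.
\end{proof}

\section{Fully quantized features}\label{sec:bin}

In~\eqref{eq:alpha}, both $a$ and $b$ are already binary, and only the projection $P$ prevents us from using a Hamming distance. With $Q=I-P$, we have $\scp{Pa}b=\scp ab-\scp{Qa}{Qb}$. The last term involves few dimensions because $p/n$ is small. It involves short vectors because $\tau$ is small. These two facts let us reproduce it with a few extra signs.

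We use Kashin's theorem~\cite{Kas} in the following form (see~\cite[Ch.~6]{Pis89}). There is a universal $c_0\in(0,1)$ such that, with probability greater than $\frac12$, a uniformly random $2D$-dimensional subspace of $\R^{3D}$ satisfies $\|v\|_1\geq c_0\sqrt D\,\|v\|$ for all its vectors $v$. The use of three subspaces below is borrowed from Krivine's link between this theorem and Grothendieck's inequality (see~\cite{Pis12}).

\begin{lemma}[Inner products from signs]\label{lem:signs}
Let $D\geq1$ be an integer and $W\geq D$. There are random maps $\varphi'',\psi''$ from the ball of radius $\sqrt W$ in $\R^D$ to $\{\pm1\}^{m''}$, with $m''\leq CW$, that have the following property. For all $v,v'$ in the ball, $\scp{\varphi''(v)}{\psi''(v')}-\scp v{v'}$ is a sum of independent centered variables, each bounded by $C\sqrt{W/D}$, with total variance at most $C\sqrt{WD}$.
\end{lemma}
\begin{proof}
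By a union bound, there is an orthogonal decomposition $\R^{3D}=E_0\oplus E_1\oplus E_2$ into $D$-dimensional spaces such that $E_1^\perp$ and $E_2^\perp$ both satisfy Kashin's inequality. Identify $\R^D$ with $E_0$. Let $\ell$ be the least positive integer with $\ell^2\geq\sqrt{W/D}/c_0$.

The functional $\scp v\cdot$ has norm at most $\ell^2$ on $(E_1^\perp,\|\cdot\|_1)$. By the Hahn--Banach theorem, there is $\tilde v\in v+E_1$ with $\|\tilde v\|_\infty\leq\ell^2$. Likewise, there is $\tilde v'\in v'+E_2$ with $\|\tilde v'\|_\infty\leq\ell^2$. By orthogonality, $\scp{\tilde v}{\tilde v'}=\scp v{v'}$. It remains to reproduce $3D$ products $st$ with $|s|,|t|\leq\ell^2$.

Each element of $\mathcal G_r=\{-r,-r+2,\dots,r\}$ is a sum of $r$ signs. Expanding the product of two such sums writes it as the inner product of two sign vectors of length $r^2$, each depending on one factor only. Let $s_1,t_1\in\mathcal G_{\ell^2}$ be nearest to $s,t$, so that $s_2=s-s_1$ and $t_2=t-t_1$ lie in $[-1,1]$. Then
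\[
st=s_1t_1+(\ell s_2)(t/\ell)+(s_1/\ell)(\ell t_2).
\]
The first product is reproduced exactly with $\ell^4$ signs. The four other factors lie in $[-\ell,\ell]$. We round them independently and without bias to neighboring points of $\mathcal G_\ell$, each with variance at most one. Each of the two rounded products uses $\ell^2$ signs. Its error is centered, is bounded by $2\ell^2$, and has variance at most $2\ell^2+1$. In total we use $3D(\ell^4+2\ell^2)\leq CW$ signs, and the variance is at most $18D\ell^2\leq C\sqrt{WD}$.
\end{proof}

\begin{proposition}[Binary stacked features]\label{prop:bin}
For every admissible $\kappa$ and $\eta\in(0,\frac1{10}]$, there is a moderate $m_0$ such that, for all $m\geq m_0$, some binary scheme of length $m$ is $(\eta,m_0)$-accurate.
\end{proposition}
\begin{proof}
We keep the blocks and the side channel from the proof of Prop.~\ref{prop:semi}. The side channel is already binary with scale $\alpha$, so only $\bar Z$ must be reproduced.

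Let $L=\lceil2\eta M\rceil$. Set $\tilde a=a(x)$ if $a(x)$ has at most $L$ ones, and $\tilde a=0$ otherwise. Define $\tilde b$ in the same way. Each entry of $a$ and $b$ has mean $\eta$, and the blocks are independent. By Hoeffding's inequality, $(\tilde a,\tilde b)\neq(a,b)$ with probability at most $2e^{-2\eta^2k}$. Replacing $\bar Z$ by $4\alpha\scp{P\tilde a}{\tilde b}$ therefore adds to $\rho$ a term with second moment at most $32\eta^{-4}e^{-2\eta^2k}$.

Append $2L$ coordinates to both vectors. Use the first $L$ to complete $\tilde a$, and the last $L$ to complete $\tilde b$, into vectors $a^+,b^+\in\{0,1\}^{M+2L}$ with exactly $L$ ones each. Then $\scp{a^+}{b^+}=\scp{\tilde a}{\tilde b}$, and
\begin{equation}\label{eq:ham}
4\scp{P\tilde a}{\tilde b}=\scp{\bs1-2a^+}{\bs1-2b^+}-(M-2L)+\scp{2Q\tilde a}{-2Q\tilde b}.
\end{equation}
We reproduce the last term by Lemma~\ref{lem:signs}, with fresh randomness, $W=4L$ and $D=\operatorname{rank}Q$. Here $k\leq D\leq pM/n\leq\eta^{10}M\leq W\leq4M$. The two encodings are
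\[
\varphi(x)=\big(\bs1-2a^+,\ \varphi''(2Q\tilde a),\ \varphi'(x,t)\big),\qquad\psi(y)=\big(\bs1-2b^+,\ \psi''(-2Q\tilde b),\ \psi'(y)\big).
\]
Their length is $M+2L+m''+m'\leq(1+C_1\eta)M$ if the universal constant $C_1$ is large enough. We fill the spare coordinates with ones. The scale is $\alpha$, and $\alpha_0$ absorbs the spare coordinates and the constant in~\eqref{eq:ham}.

Lemma~\ref{lem:signs} adds further martingale differences to $S$. They are bounded by $C\alpha\sqrt N$, a moderate multiple of $1/m$. By~\eqref{eq:alpha}, their conditional variances add up to at most
\[
C\alpha^2\sqrt{WD}\leq C\eta^{-4}M^{-2}\cdot2\eta^5M=2C\eta/M .
\]
The scheme is thus $(C\eta,m_0)$-accurate for a moderate $m_0$, and we rescale $\eta$.
\end{proof}

\begin{corollary}[Minimax risk of binary features]\label{cor:minimax}
For every admissible kernel,
\[
\lim_{m\to\infty}mR_{\rm bin}(m)=\lim_{m\to\infty}mR_{\rm semi}(m)=\lim_{m\to\infty}mR_{\rm real}(m)=1 .
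\]
For the Gaussian kernel, the same holds when $d$ varies with $m$ and $\log d=o(\log m)$.
\end{corollary}
\begin{proof}
Prop.~\ref{prop:rank} gives the lower bounds, with $m+1$ in place of $m$ for binary schemes. Prop.~\ref{prop:semi}, Prop.~\ref{prop:bin} and~\eqref{eq:accrisk} give the upper bounds, since $\eta$ is arbitrary. If $\log d=o(\log m)$, then for each fixed $K$ we eventually have $m\geq Kd^K$.
\end{proof}

The same schemes satisfy a uniform bound of the kind studied in~\cite{SJ}.

\begin{corollary}[Uniform approximation error]\label{cor:unif}
For every admissible $\kappa$ and $\eta\in(0,\frac1{10}]$, there is $\epsilon_0>0$, with $1/\epsilon_0$ moderate, such that the following holds. Let $\epsilon\leq\epsilon_0$ and $\delta\in(0,1)$, let $\Sigma\subset\R^d$ be finite and nonempty, and suppose that
\[
m\geq(2+C\eta)\,\epsilon^{-2}\log\big(3|\Sigma|^2/\delta\big).
\]
Then, with probability at least $1-\delta$, the binary scheme of Prop.~\ref{prop:bin} satisfies $|\wh\kappa(x,y)-\kappa(x-y)|\leq\epsilon$ for all $x,y\in\Sigma$.
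\end{corollary}
\begin{proof}
Take $\epsilon_0=\eta/m_0$, so that $m\geq\epsilon^{-2}\geq m_0$. Freedman's inequality~\cite{Fre} states that $\Prob(|S|\geq t)\leq2\exp(-t^2/(2v+2Bt))$ when the martingale differences are bounded by $B$ and their conditional variances add up to at most $v$. With $t=(1-\eta)\epsilon$, it gives
\[
\Prob\big(|S|\geq(1-\eta)\epsilon\big)\leq2\exp\Big(-\frac{(1-\eta)^2m\epsilon^2}{2+4\eta}\Big).
\]
Since $m\eta\epsilon\geq1$, Markov's inequality gives $\Prob(|\rho|\geq\eta\epsilon)\leq e^{-m/m_0}\leq e^{-m\epsilon^2}$. A union bound over the pairs concludes the proof.
\end{proof}

\begin{remark}
The coefficient of $\epsilon^{-2}\log|\Sigma|$ is thus arbitrarily close to $4$. This is the value that Bernstein's inequality gives for unquantized RFF of the Gaussian kernel. The coefficient in~\cite[Cor.~3]{SJ} is $32\pi^2$, and Bernstein's inequality would lower it to $\pi^2/2$. For an infinite compact $\Sigma$, one can first round each signal to a fine covering of $\Sigma$, although the encoders then depend on $\Sigma$.
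\end{remark}

\section{The price of quantization in high dimension}\label{sec:high}

In this section $\kappa$ is the Gaussian kernel. Some restriction on $d$ is needed in Cor.~\ref{cor:minimax}, for the following reason. Near-equality in the rank bound forces the whitened features to vary smoothly. Accuracy for close signals forces them to vary in about $\min(m,d)$ directions. A map with both properties spends of the order of $\min(m,d)$ bits at each of many scales.

\begin{proposition}[Lower bound for quantized features]\label{prop:lower}
There are universal constants $C,m_1$ with the following property. Consider a scheme of length $m\geq m_1$ for the Gaussian kernel on $\R^d$, in which every realization of $\varphi$ takes at most $2^B$ values. Then its risk satisfies
\[
mR\ \geq\ 1+2^{-1-CB/\min(m,d)}-\frac3{\sqrt m}.
\]
\end{proposition}
\begin{proof}
We may assume $mR\leq\frac32$, so that $2\sqrt R\leq3/\sqrt m$. Let $d_*=\min(m,d)$, and fix any positive $\delta>mR-1+2\sqrt R$. It suffices to show that $\delta\geq2^{-1-CB/d_*}$.

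Let $Y,Y'$ be uniform on $[0,L)^d$, and let $G,G'$ be standard normal in $\R^d$. They are independent of each other and of the scheme. All arguments of the feature maps are reduced modulo $L$. For $t\leq1$, the point $Y+\sqrt{t/d}\,G$ is then uniform, and the reduction changes it with probability $o(1)$. Here $o(1)$ refers to $L\to\infty$ and is uniform in $t$. We take $L$ large enough for all the estimates below.

\emph{Step 1: the whitened features are smooth.} For each realization of the scheme, let $\Gamma=\E_Y\varphi(Y)\varphi(Y)^\top$. Using the pseudo-inverse, set
\[
z(x)=m^{-1/2}\,\Gamma^{-1/2}\varphi(x),\qquad z'(y)=m^{1/2}\,\Gamma^{1/2}\psi(y).
\]
For almost every $x$, the vector $\varphi(x)$ lies in the range of $\Gamma$, and then $\wh\kappa(x,y)=\scp{z(x)}{z'(y)}$ for all $y$. Since $\E\kappa(Y'-Y)^2=o(1)$,
\[
\E\|z(Y)\|^2\leq1,\qquad\E\|z'(Y)\|^2=m\,\E\,\wh\kappa(Y',Y)^2\leq mR+o(1)\leq2 .
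\]
From $\kappa(u)\geq1-\|u\|^2/2$ we get $\E\,\wh\kappa(Y+\sqrt{t/d}\,G,Y)\geq1-t/2-\sqrt R-o(1)$. Expanding the square gives
\begin{equation}\label{eq:smooth}
\E\,\big\|z\big(Y+\sqrt{t/d}\,G\big)-z'(Y)\big\|^2\leq t+\delta,\qquad0\leq t\leq1 .
\end{equation}

\emph{Step 2: they vary in many directions.} Let $X=Y+G/\sqrt d$. Define the $m\times d$ matrices
\[
J=\E_G\big[z(X)G^\top\big],\qquad J'=\E_G\big[z'(X)G^\top\big],
\]
which depend on $Y$ and on the scheme. We claim that
\begin{equation}\label{eq:three}
\E\|J'\|_F^2\leq2,\qquad\E\|J^\top J'\|_F^2\leq9/d_*,\qquad\E\tr(J^\top J')\geq1/10 .
\end{equation}
The first bound is Bessel's inequality.

For the second, note that $J^\top J'=\E_{G,G'}[\wh\kappa(X,Y+G'/\sqrt d)\,GG'^\top]$. Compare it with $J_0=\E[\kappa((G-G')/\sqrt d)\,GG'^\top]$. The entries of $GG'^\top$ are orthonormal, so Bessel's inequality gives $\E\|J^\top J'-J_0\|_F^2\leq R+o(1)$. By rotation invariance, $J_0$ is a multiple of the identity. Gaussian integration by parts and $|\partial_1^2\kappa|\leq1$ bound its diagonal entries by $1/d$. Hence $\|J_0\|_F\leq d^{-1/2}$, and the triangle inequality gives the second bound.

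For the third, let $h(s)=\E\,\wh\kappa\big(X,Y+(sG+\sqrt{1-s^2}\,G')/\sqrt d\big)$ for $s\in[0,1]$. Expanding $z$ and $z'$ in Hermite polynomials of $G$ gives $h(s)=\sum_{j\geq0}h_js^j$. Here $h_1=\E\tr(J^\top J')$, and $\sum_j|h_j|\leq\sqrt2$ by the Cauchy--Schwarz inequality. On the other hand, $h(s)$ is within $\sqrt R+o(1)$ of the corresponding mean of $\kappa$, which is $(1+2(1-s)/d)^{-d/2}$. This function is convex, and its derivative at $0$ is $(1+2/d)^{-d/2-1}\geq3^{-3/2}>\frac16$. Therefore
\[
h_1s+\sqrt2\,s^2\ \geq\ h(s)-h(0)\ \geq\ s/6-2\sqrt R-o(1).
\]
Taking $s=1/30$ and $m_1$ large gives $h_1\geq1/10$.

Now let $J=\sum_i\sigma_ie_ie_i'^\top$ be a singular value decomposition, and put $\nu_i=e_i^\top J'e_i'$. Then $\tr(J^\top J')=\sum_i\sigma_i\nu_i$, $\sum_i\nu_i^2\leq\|J'\|_F^2$ and $\sum_i\sigma_i^2\nu_i^2\leq\|J^\top J'\|_F^2$. Apply H\"older's inequality, with exponents $(2,4,4)$, to $\sigma_i|\nu_i|=\sigma_i^{1/2}|\nu_i|^{1/2}|\sigma_i\nu_i|^{1/2}$. With~\eqref{eq:three}, this yields $\frac1{10}\leq(\E\|J\|_*)^{1/2}\,2^{1/4}\,(9/d_*)^{1/4}$. Hence
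\begin{equation}\label{eq:nuc}
\E\|J\|_*\geq\sqrt{d_*}/425 .
\end{equation}

\emph{Step 3: each scale costs bits.} Write $G=\sum_{j\geq1}2^{-j/2}G_j$ with independent standard normal vectors $G_j$. Let $\mathcal F_j$ be generated by the scheme, $Y$ and $G_1,\dots,G_{j-1}$. Set
\[
Y_j=Y+d^{-1/2}\sum_{i<j}2^{-i/2}G_i,\qquad\bar G_j=\E[G_j\mid\mathcal F_j,\varphi(X)].
\]
The relative entropy of a law with mean $v$, with respect to the standard normal law, is at least $\|v\|^2/2$. Given $\mathcal F_1$, the entropy of $\varphi(X)$ is at most $B\log2$. The chain rule for mutual information thus gives
\begin{equation}\label{eq:info}
B\log2\ \geq\ \sum_jI\big(\varphi(X);G_j\mid\mathcal F_j\big)\ \geq\ \frac12\sum_j\E\|\bar G_j\|^2 .
\end{equation}

Let $O=\sum_ie_ie_i'^\top$ be the polar factor of $J$. It is $\mathcal F_1$-measurable and has operator norm at most one. Since $\E[G_j\mid G]=2^{-j/2}G$, we have $\E\scp{z(X)}{OG_j}=2^{-j/2}\,\E\|J\|_*$. Moreover, $\E\scp{z'(Y_j)}{OG_j}=0$, and $z(X)$ is determined by the scheme and $\varphi(X)$. Applying~\eqref{eq:smooth} to the pair $(X,Y_j)$, with $t=2^{1-j}$, we obtain
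\[
2^{-j/2}\,\E\|J\|_*=\E\scp{z(X)-z'(Y_j)}{O\bar G_j}\leq(2^{1-j}+\delta)^{1/2}\,\big(\E\|\bar G_j\|^2\big)^{1/2}.
\]
By~\eqref{eq:nuc}, it follows that $\E\|\bar G_j\|^2\geq d_*/(3\cdot425^2)$ whenever $2^{-j}\geq\delta$. There are at least $\log_2(1/\delta)-1$ such indices $j$. So~\eqref{eq:info} gives $\log_2(1/\delta)\leq1+10^6B/d_*$.
\end{proof}

Although quantization has a price in high dimension, it is smaller than the one paid by~\eqref{eq:SJ}.

\begin{proposition}[A gain in every dimension]\label{prop:alld}
There are universal constants $c,m_2>0$ such that, for all $d$ and all $m\geq m_2$, the Gaussian kernel on $\R^d$ has an unbiased semi-binary scheme of length $m$ with $mR\leq\pi^2/8-c$.
\end{proposition}
\begin{proof}
Take the block of Sec.~\ref{sec:error} with $\eta=\frac1{10}$. It is unbiased by Prop.~\ref{prop:mean}. There are universal $K\geq1$ and $r_0$ such that $N\Var Z\leq K$ always, and $N\Var Z\leq1.1$ if $\|x-y\|\geq r_0$ (Prop.~\ref{prop:far}). Spend a fraction $\lambda$ of the coordinates on independent blocks and the others on~\eqref{eq:SJ}. Average the two estimators with weights $\lambda$ and $1-\lambda$. Then
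\[
m\Var\wh\kappa=(1-\lambda)\big(\pi^2/8-\kappa(x-y)^2\big)+\lambda N\Var Z .
\]
This is at most $\pi^2/8-\lambda/10$ if $\|x-y\|\geq r_0$, and at most $\pi^2/8-e^{-r_0^2}+\lambda K$ otherwise. Let $\lambda_0=e^{-r_0^2}/(2K)$. For large $m$, we can choose $\lambda\in[\lambda_0/2,\lambda_0]$ such that $\lambda m$ is a multiple of $N$.
\end{proof}

\begin{corollary}[High-dimensional minimax risk]
For the Gaussian kernel, $mR_{\rm semi}(m)$ or $mR_{\rm bin}(m)$ can tend to $1$ as $m\to\infty$ only if $d/m\to0$. If $m$ exceeds a universal constant and $d\geq m$, then
\[
mR_{\rm real}(m)\leq1\qquad\text{and}\qquad1+c\ \leq\ mR_{\rm semi}(m)\ \leq\ \pi^2/8-c .
\]
\end{corollary}
\begin{proof}
Apply Prop.~\ref{prop:lower} with $B=m$, using length $m+1$ for binary schemes, and then Prop.~\ref{prop:alld}. Cosine RFF have variance $(1-\kappa^2+\kappa^4/2)/m\leq1/m$.
\end{proof}

\section{Conclusion}\label{sec:concl}

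For a fixed admissible kernel and $m\to\infty$, the semi-quantized scheme of~\cite{SJ} can be improved until it meets the rank bound. Its constant $\pi^2/8$ drops to $1$, and its real-valued side can be replaced by bits at no further asymptotic cost. For the Gaussian kernel this remains true when $d=m^{o(1)}$, and it fails when $d$ is proportional to $m$.

We do not know what happens between these regimes, for instance when $d=\sqrt m$. Nor do we know the exact constant when $d\geq m$. Our blocks have a length that is exponential in a power of $1/\eta$, and we have not quantified how $m_0$ depends on $\eta$. Whether a useful part of the gain is available at practical lengths is also open.

\end{document}
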